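\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Logarithmic Regret for Hard-Constrained
Multi-Modal Learning MPC with Summable Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-Modal Learning Model Predictive Control (MM-LMPC) keeps a
trajectory memory for each way of performing a repeated task and chooses
among these modes with a lower confidence bound (LCB) rule. Hashimoto,
Hashimoto, and Kishida proved that its hard-constrained design has
logarithmic regret. Besides the usual conditions of disturbance-free
LMPC, they assume finitely many modes, consistent classification from
the first iteration, and summable excess costs within each mode. We give
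a shorter, self-contained proof under the same assumptions. Because a
minimum is at most an average, summability makes the score of a best
mode a true lower bound on the best limiting cost after an initial
period. The regret estimate then follows from one chain of inequalities,
which uses neither infinite exploration nor convergence of the costs.
The argument also divides the coefficient of the logarithm by four. We
show separately that, under the same assumptions, the resulting bound is
exact up to an additive constant.
\end{abstract}

\begin{IEEEkeywords}
Learning model predictive control, multi-armed bandits, lower confidence
bound, regret analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odel} Predictive Control (MPC) plans over a short
horizon and relies on a terminal constraint and a terminal cost to
account for what happens afterwards \cite{MPC}. When a task is repeated,
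both can be taken from earlier executions. This is the principle of
Learning Model Predictive Control (LMPC), due to Rosolia and Borrelli
\cite{LMPC}, under which no execution costs more than its predecessor.

LMPC may, however, keep refining one route while a better one is
neglected. Hashimoto, Hashimoto, and Kishida \cite{HHK} address this
with Multi-Modal LMPC (MM-LMPC), which sorts the stored trajectories
into modes and selects one mode per iteration by a lower confidence
bound (LCB) rule. Their analysis culminates in a regret bound for the
hard-constrained design \cite[Theorem~4]{HHK}. If the modes are finite
in number, classification is consistent from the first iteration, and
the excess costs within each mode are summable, then the regret after
$T$ iterations satisfies
\begin{equation}\label{eq:original}
R_T\le\sum_{m:\,\Delta_m>0}\frac{4\kappa^2}{\Delta_m}\log T+C .
\end{equation}
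Here $\kappa$ is the exploration weight, $\Delta_m$ is the gap between
the limiting cost of mode $m$ and the best limiting cost, and $C$ does
not depend on $T$.

The existing proof is asymptotic. It shows that every mode is selected
infinitely often and deduces that the mode-wise costs converge. For each
inferior mode, it then waits until a best mode is within a tolerance of
its limit. The exploration term of the best mode is discarded.

In this paper, we keep that term, and the asymptotic steps are no longer
needed. After $n$ executions, the lowest recorded cost of a best mode
exceeds its limit by at most a constant divided by $n$, since the excess
costs have a bounded sum. Once $\kappa\sqrt{\log j}$ passes this
constant, the exploration term $\kappa\sqrt{(\log j)/n}$ at iteration
$j$ covers the error \emph{for every $n\ge1$}. It therefore does not
matter how often the best mode has been tried.

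Under the assumptions of \cite[Theorem~4]{HHK}, this observation proves
\eqref{eq:original} with $\kappa^2$ in place of $4\kappa^2$ and with a
formula for $C$. The only fact needed about the controller is that an
execution costs no more than any trajectory in the selected memory, and
we prove this as well. A separate argument shows that the new
coefficient is exact.

\textbf{Related work:}

\emph{Cost improvement in LMPC:}
The improvement property comes from \cite{LMPC} and rests on the
classical shifting argument of MPC \cite{MPC}. Li, Johansson,
M{\aa}rtensson, and Bertsekas \cite{rollout} derive it from the
viewpoint of rollout, independently of stability. Our
Lemma~\ref{lem:improve} is this known fact, with the shifting argument
written for whole trajectories.

\emph{Optimistic index policies:}
Bounding the number of inferior selections by means of an optimistic
index is standard \cite{LR,UCB}. For arms that are themselves learning
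processes, Cutkosky, Das, and Purohit \cite{combine} put a cumulative
regret bound, divided by the number of plays, into the index. Dorn
\emph{et al.} \cite{FLCB} put a known convergence rate into the index
and obtain a per-step inequality of the same form as \eqref{eq:chain}.
A growing term that overtakes an unknown bias after an initial period
appears in \cite{markov}. Precise selection counts are known for related
policies with stochastic rewards \cite{precise} and with deterministic
rewards \cite[Appendix~N.2]{delay}.

\emph{Regret analysis of MM-LMPC:}
The closest works are \cite{HHK} and its preliminary version \cite{HH}.
They use the same argument, and we know of no other proof of
\eqref{eq:original}. We retain their splitting of the regret into gaps
between modes and excess costs within modes. Our contribution is to
observe that their summability assumption already makes their unmodified
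rule optimistic after an initial period.

\section{Problem Formulation}

The system and its constraints are
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,
\end{equation}
where $\mathcal X\subset\mathbb R^{n_x}$ and
$\mathcal U\subset\mathbb R^{n_u}$. The task is to steer the state from
$x_S$ to $x_F$, and each step incurs a stage cost $h(x_t,u_t)$. Our six
assumptions are those of \cite[Theorem~4]{HHK} and are numbered in the
same way.

\begin{assumption}\label{as:system}
The map $f$ is continuous, and $\mathcal X$ and $\mathcal U$ are
compact.
\end{assumption}

\begin{assumption}\label{as:cost}
The pair $(x_F,0)$ lies in $\mathcal X\times\mathcal U$ and satisfies
$f(x_F,0)=x_F$. The function
$h:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$ is continuous and
vanishes exactly at $(x_F,0)$.
\end{assumption}

A \emph{trajectory} is a sequence $\tau=(x_t,u_t)_{t\ge0}$ satisfying
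\eqref{eq:system}. Its cost is
\[
J(\tau):=\sum_{t=0}^{\infty}h(x_t,u_t),
\]
and its \emph{tails} are the trajectories $(x_{s+t},u_{s+t})_{t\ge0}$
with $s\ge0$. It is \emph{complete} if $x_0=x_S$ and
$(x_t,u_t)=(x_F,0)$ for all large $t$. As in \cite{HHK}, each execution
is taken to end on arrival at $x_F$. We extend it to a complete
trajectory by letting it rest there. Remark~\ref{rem:infinite} covers
executions that only approach $x_F$.

\section{Review of Multi-Modal Learning Model Predictive Control}

This section recalls the hard-constrained design of \cite{HHK}, which
starts from a stock of successful executions.

\begin{assumption}[Initial Data]\label{as:data}
The initial dataset $\mathcal D_0$ is a finite, nonempty set of complete
trajectories.
\end{assumption}

We write $B:=\max_{\tau\in\mathcal D_0}J(\tau)$. At iteration $j\ge1$, a
mode $m_j$ is selected and the task is executed. The resulting
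trajectory $(x_t^j,u_t^j)_{t\ge0}$, whose cost is denoted by $c_j$, is
added to $\mathcal D_{j-1}$ to form $\mathcal D_j$.

\subsection{Mode Memories}

An identification procedure labels each stored trajectory with a mode.
Let $\mathcal D_{j,m}\subseteq\mathcal D_j$ consist of the trajectories
labeled $m$ after iteration $j$, and let
$M_j:=\{m:\mathcal D_{j,m}\ne\emptyset\}$. The lowest recorded cost of
$m\in M_j$ is
\[
\hat c_m^{(j)}:=\min_{\tau\in\mathcal D_{j,m}}J(\tau).
\]
The sampled safe set $\mathcal{SS}_{j,m}$ consists of the states visited
by members of $\mathcal D_{j,m}$. For such a state $x$, the terminal
cost $Q_{j,m}(x)$ is the least cost among the tails of these members
that start at $x$.

\subsection{Mode-Specific Controller}

Fix a horizon $N\ge1$. At time $t$ of iteration $j$, with $m=m_j$ and
$x=x_t^j$, the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
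\min_{v_0,\dots,v_{N-1}}\quad
&\sum_{k=0}^{N-1}h(z_k,v_k)+Q_{j-1,m}(z_N)\\
\text{s.t.}\quad
&z_{k+1}=f(z_k,v_k),\quad 0\le k<N,\\
&z_k\in\mathcal X,\ v_k\in\mathcal U,\quad 0\le k<N,\\
&z_0=x,\quad z_N\in\mathcal{SS}_{j-1,m},
\end{aligned}
\end{equation}
and applies the first input of a minimizer. Every iteration starts at
$x_0^j=x_S$.

\subsection{Mode Selection}

Let $n_m(j)$ count the selections of $m$ in iterations $1,\dots,j$, and
let $c_{m,k}$ be the cost incurred at the $k$-th selection of $m$. For a
fixed $\kappa>0$, the \emph{score} of $m\in M_{j-1}$ is
\begin{equation}\label{eq:score}
L_m(j):=\hat c_m^{(j-1)}
-\kappa\sqrt{\frac{\log j}{\max\{1,n_m(j-1)\}}}.
\end{equation}
The LCB rule takes $m_j$ to be any mode of least score.

\section{Theoretical Analysis}\label{sec:analysis}

This section contains the entire proof of \eqref{eq:original}. We first
bound the cost of one execution and then bound the regret. No result
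from the references is used.

\begin{lemma}[Feasibility and Cost Improvement]\label{lem:improve}
Under Assumptions~\ref{as:system}--\ref{as:data}, problem
\eqref{eq:mpc} has a minimizer at every time of every iteration $j$, and
\begin{equation}\label{eq:improve}
c_j\le\hat c_{m_j}^{(j-1)}.
\end{equation}
In particular, no stored trajectory costs more than $B$.
\end{lemma}

\begin{proof}
Call a trajectory a \emph{plan} if its tail from time $N$ is a tail of a
member of $\mathcal D_{j-1,m_j}$. By the definition of the terminal set
and cost, \eqref{eq:mpc} minimizes $J$ over the plans that start at $x$.
If there is such a plan, the minimum $V(x)$ is attained: there are
finitely many stored tails, and for each of them the admissible first
$N$ inputs form a compact set on which the cost is continuous.

Every member of $\mathcal D_{j-1,m_j}$ is a plan, so the problem is
feasible at $x_S$ and $V(x_S)\le\hat c_{m_j}^{(j-1)}$. Deleting the
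first step of a plan leaves a plan. Applied to the optimal plan chosen
at $x_t^j$, this gives feasibility at $x_{t+1}^j$ and
\[
h(x_t^j,u_t^j)\le V(x_t^j)-V(x_{t+1}^j).
\]
Summing over $t$ and using $V\ge0$ yields $c_j\le V(x_S)$, and hence
\eqref{eq:improve}. The last claim follows by induction on $j$.
\end{proof}

The regret bound requires two assumptions on the identification
procedure.

\begin{assumption}[Finitely Many Modes]\label{as:finite}
For all large $j$, the set $M_j$ equals a fixed finite set $M_\infty$.
\end{assumption}

\begin{assumption}[Consistent Classification]\label{as:label}
If $m_i=m\in M_\infty$, then the trajectory of iteration $i$ belongs to
$\mathcal D_{j,m}$ for all $j\ge i$.
\end{assumption}

Assumption~\ref{as:label} is the case $J_c=0$ of
\cite[Assumption~5]{HHK}, which is the case required for
\eqref{eq:original}. We have made explicit that the trajectory keeps its
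label, as is understood in the proof of \cite[Lemma~1]{HHK}.

As in the statement of \cite[Theorem~4]{HHK}, fix an iteration $J_r$
such that
\begin{equation}\label{eq:Jr}
M_j=M_\infty,\quad n_m(j)\ge1
\qquad(j\ge J_r,\ m\in M_\infty).
\end{equation}
For $m\in M_\infty$, let $k$ range over the selections of $m$ that
occur, and put
\[
c_m^*:=\inf_k c_{m,k},\quad
c^*:=\min_{m\in M_\infty}c_m^*,\quad
\Delta_m:=c_m^*-c^*.
\]
Lemma~\ref{lem:limits} will confirm that $J_r$ always exists and that
$c_m^*$ is the limiting cost used in \cite{HHK}.

\begin{assumption}[Summable Excess Costs]\label{as:sum}
Each $m\in M_\infty$ has a finite constant $C_m$ with
$\sum_k(c_{m,k}-c_m^*)\le C_m$.
\end{assumption}

\begin{theo}[Logarithmic Regret]\label{thm:regret}
Consider the hard-constrained design under
Assumptions~\ref{as:system}--\ref{as:sum}, with $J_r$ as in
\eqref{eq:Jr}. Choose $m^*\in M_\infty$ with $\Delta_{m^*}=0$, and set
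\[
J_0:=\max\bigl\{J_r,\lceil\exp(C_{m^*}^2/\kappa^2)\rceil\bigr\}.
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:regret}
R_T:=\sum_{j=1}^{T}(c_j-c^*)
\le\sum_{m:\,\Delta_m>0}\frac{\kappa^2}{\Delta_m}\log T+C,
\end{equation}
where $C:=BJ_0+\sum_{m\in M_\infty}C_m$.
\end{theo}

\begin{proof}
Let $j>J_0$. The memory of a mode $m\in M_\infty$ contains its
$n=n_m(j-1)\ge1$ earlier executions. Since a minimum is at most an
average,
\begin{equation}\label{eq:average}
\hat c_m^{(j-1)}\le\frac1n\sum_{k=1}^{n}c_{m,k}
\le c_m^*+\frac{C_m}{n}.
\end{equation}
For $m=m^*$, the last term is at most $\kappa\sqrt{(\log j)/n}$, because
$C_{m^*}\le\kappa\sqrt{\log j}$ and $n\ge\sqrt n$. Hence
$L_{m_j}(j)\le L_{m^*}(j)\le c^*$. Together with
Lemma~\ref{lem:improve}, this gives
\begin{equation}\label{eq:chain}
\Delta_{m_j}\le c_j-c^*\le\hat c_{m_j}^{(j-1)}-c^*
\le\kappa\sqrt{\frac{\log j}{n_{m_j}(j-1)}}.
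\end{equation}

Thus, whenever a mode $m$ with $\Delta_m>0$ is selected at an iteration
$j\in(J_0,T]$, the positive integer $n_m(j-1)$ is at most
$\kappa^2\Delta_m^{-2}\log T$. This integer increases with each
selection, so there are at most $\kappa^2\Delta_m^{-2}\log T$ such
iterations.

Now sum $c_j-c^*=\Delta_{m_j}+(c_j-c_{m_j}^*)$ over $j\in(J_0,T]$. The
first terms total at most
$\sum_{m:\,\Delta_m>0}\kappa^2\Delta_m^{-1}\log T$, and the second terms
total at most $\sum_m C_m$. Each iteration $j\le J_0$ contributes at
most $B$ to the regret.
\end{proof}

The statement in \cite{HHK} presupposes that $J_r$ exists and defines
$c_m^*$ as a limit. The next lemma, which played no part in the estimate
above, settles both points. With it, Theorem~\ref{thm:regret} gives
\eqref{eq:original} exactly as stated there.

\begin{lemma}[Agreement of the Definitions]\label{lem:limits}
Under Assumptions~\ref{as:system}--\ref{as:label}, every
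$m\in M_\infty$ is selected infinitely often. Moreover, $J_r$ exists and
$\lim_{k\to\infty}c_{m,k}=c_m^*$.
\end{lemma}

\begin{proof}
The pairs $(m_j,n_{m_j}(j-1))$ are distinct and only finitely many modes
occur, so $n_{m_j}(j-1)\to\infty$. All stored costs lie in $[0,B]$. For
large $j$, the inequality $L_{m_j}(j)\le L_m(j)$ therefore gives
\[
\frac{1}{\sqrt{\max\{1,n_m(j-1)\}}}
\le\frac{B}{\kappa\sqrt{\log j}}+\frac{1}{\sqrt{n_{m_j}(j-1)}}.
\]
The right side tends to zero, so $n_m(j)\to\infty$ and $J_r$ exists.
Finally, $c_{m,k+1}\le c_{m,k}$ by \eqref{eq:improve} and
Assumption~\ref{as:label}, so the infimum is the limit.
\end{proof}

\section{Sharpness and Scope}

Nothing in this section is needed for \eqref{eq:original}. The argument
of \cite{HHK}, run with a tolerance $\varepsilon$, bounds $n_m(T)$ by
$\kappa^2(\Delta_m-\varepsilon)^{-2}\log T$ plus a constant that depends
on $\varepsilon$. The factor four comes from the choice
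$\varepsilon=\Delta_m/2$. Theorem~\ref{thm:regret} reaches
$\varepsilon=0$, and \eqref{eq:average} also shows that the coefficient
cannot be lowered further.

\begin{theo}[Exact Coefficient]\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:regret}, as $T\to\infty$,
\[
R_T=\sum_{m:\,\Delta_m>0}\frac{\kappa^2}{\Delta_m}\log T+O(1).
\]
\end{theo}

\begin{proof}
Only the lower bound remains. Put $a:=1/(2|M_\infty|)$ and let $T$ be
large. Some $q\in M_\infty$ has $n_q(T)\ge aT+1$. Let $j$ be the last
iteration up to $T$ at which $q$ is selected. Then
$j>n_q(j-1)\ge aT>J_0$. Lemma~\ref{lem:improve} gives
$\hat c_q^{(j-1)}\ge c_j\ge c^*$, so
\[
L_q(j)\ge c^*-\kappa\sqrt{\frac{\log T}{aT}}.
\]
Fix $m$ with $\Delta_m>0$ and put $n:=n_m(j-1)\ge1$. The proof of
Theorem~\ref{thm:regret} shows that $n=O(\log T)$, so
$L_q(j)\ge c^*-1/n$ for large $T$. Combining this with
$L_q(j)\le L_m(j)$ and \eqref{eq:average}, we obtain
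\[
\kappa\sqrt{\frac{\log j}{n}}\le\Delta_m+\frac{C_m+1}{n}.
\]
Squaring and multiplying by $n$ gives
\[
\kappa^2\log(aT)\le\Delta_m^2n+2\Delta_m(C_m+1)+(C_m+1)^2.
\]
Hence $n_m(T)\ge\kappa^2\Delta_m^{-2}\log T-O(1)$. The claim follows
because $c_i-c^*\ge\Delta_{m_i}$ for every $i>J_r$.
\end{proof}

\begin{remark}[Executions of Infinite Length]\label{rem:infinite}
All the results remain valid if executions may be infinite, as in
\cite{LMPC}, provided that resting at $x_F$ counts as a stored tail.
Finite length was used only for the attainment of the minimum in
Lemma~\ref{lem:improve}. Along a trajectory of finite cost,
$h(x_t,u_t)\to0$, so $(x_t,u_t)\to(x_F,0)$ by
Assumptions~\ref{as:system} and~\ref{as:cost}. The tail costs also tend
to zero. The stored pairs of a state and its tail cost, together with
$(x_F,0)$, thus form a compact set, and the minimum is still attained.
\end{remark}

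\begin{remark}[The Soft Design]
In the soft-regularized design of \cite{HHK}, every
$\tau\in\mathcal D_{j-1}$ may supply the tail of a plan, at a penalty
$p(\tau)\ge0$ that is fixed during the iteration. After a step is
deleted, the same $\tau$ can still supply the tail. The proof of
Lemma~\ref{lem:improve} therefore gives recursive feasibility and
$c_j\le\min_\tau\{J(\tau)+p(\tau)\}$. No regret bound for this design is
claimed here or in \cite{HHK}.
\end{remark}

\begin{remark}[Stability]
We neither use nor claim Lyapunov stability of $x_F$. Its proof in
\cite[Theorem~1]{HHK} relies on continuity of $V$, which
Assumptions~\ref{as:system}--\ref{as:data} alone do not ensure. Take
$\mathcal X=\mathcal U=[0,1]$, $x_S=1$, $x_F=0$, $N=1$,
$h(x,u)=x+u$, and
\[
f(x,u)=u+(1-u)x(1-x),
\]
and store the one-step trajectory from $1$ to $0$. The safe set is
$\{0,1\}$. At any $x\in(0,1)$, the only feasible input is $u=1$, so
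states arbitrarily close to $x_F$ are sent to $1$. Stability does hold
if $V(x)\to0$ as $x\to x_F$ through feasible states. Indeed,
$h(x_t,u_t)\le V(x_0)$ along the closed loop, and $h$ is bounded away
from zero for states outside any neighborhood of $x_F$.
\end{remark}

\section{Conclusion}

We gave a short proof of the logarithmic regret bound for
hard-constrained MM-LMPC with finitely many consistently classified
modes and summable excess costs. An execution costs no more than the
lowest recorded cost of its mode, and this record is at most the average
cost of the mode's past executions. These two facts replace the limiting
argument of the earlier proof. They also yield the coefficient
$\sum_{m:\,\Delta_m>0}\kappa^2/\Delta_m$ of $\log T$, which is exact
under the same assumptions.

\end{document}
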